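# The Price of the Missing Query for Prototypical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner without query sets must judge a classifier built from $m$ samples while seeing only $m$ samples of each task. For prototypical networks trained on $n$ tasks, Chen et al. (2020) proposed leave-one-out (LOO) training and bounded its generalization gap by $O(1/\sqrt n+1/m)$. We determine how far this rate can be improved. Consider $K$-way tasks with i.i.d. samples and uniform labels, the cross-entropy loss, and bounded embeddings into an arbitrary normed space. For fixed $K\ge2$ and all sufficiently large $m$, the minimax rate over all strategies without a query set is
$$\Theta\big(n^{-1/2}+m^{-(5K-2)/4}\big).$$
This is the rate both for estimating the transfer error and for choosing between two embeddings. The lower bound uses two task distributions whose support sets have exactly the same law, so it persists with infinitely many tasks. An explicit training objective attains the rate. LOO does not: its worst-case bias is of order $1/m$ for every $K$.

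## 1 Introduction

Prototypical networks [2] classify a point by its distances to the class means of an embedded support set. The embedding is usually learned by support/query (S/Q) training [3], which scores each classifier on further samples from the same task. Chen et al. [1] observed that this score is unbiased, so the support size $m$ disappears from the generalization bound. They also introduced LOO training, which needs only the support set. For prototypical networks, its bound has an extra term $O(1/m)$ [1, Theorem 5].

These are upper bounds for two particular strategies. They leave open whether the extra term belongs to LOO or to the absence of a query. We answer this question in the sampling model of their analysis, where samples are i.i.d. and the $K$ labels are equally likely. In the worst case over norms and bounded embeddings, the unavoidable term is of order $m^{-(5K-2)/4}$. This is $m^{-2}$ for two classes, $m^{-13/4}$ for three and $m^{-23/4}$ for five.

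The **origin of the exponent** is twofold. First, each distance depends on the support points of one class only. Any evaluation of the loss that omits a point of some class frees a sample to act as the query. Inclusion–exclusion over the omitted classes leaves a $K$-fold mixed difference, of size $m^{-K}$.

Second, each class count fluctuates over a window of length $w\approx\sqrt m$, so the bias is an average of about $w^{K-1}$ mixed differences. If the effect of each omitted point is forecast from the earlier points of its class, these differences can be made to cancel down to the size of $w^{K/2}$ of them. The result is $m^{-K}w^{1-K/2}=m^{-(5K-2)/4}$.

Our lower bound shows that no further cancellation is possible. We hide a sign in the task so that $m$ samples reveal nothing about it, however they are divided among the classes. With $m+1$ samples, the $K$ distances carry signs whose product has correlation of order $w^{1-K/2}$ with the hidden one. Table 1 summarizes the outcome.

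Table 1: Worst-case error in estimating the transfer error as $n\to\infty$, for fixed $K$, large $m$, and the model of Section 3.

| Strategy | Data per task | Error | Source |
|---|---|---|---|
| Support/query | Support and query | $0$ | [1] |
| Leave-one-out | Support | $\Theta(1/m)$ | [1] and Proposition 1 |
| Any strategy | Support | $\Omega(m^{-(5K-2)/4})$ | Theorem 1 |
| Forecast-corrected | Support | $O(m^{-(5K-2)/4})$ | Theorem 2 |

## 2 Related Work

Stability bounds [4] were brought to meta-learning by Maurer [5] and to episodic training by Chen et al. [1]. Guan et al. [6] proved matching stability bounds for S/Q training, and Wang and Arora [7] introduced uniform meta-stability. Lucas et al. [8] gave minimax bounds for estimation on a new task, and Cao et al. [9] studied how the number of shots affects prototypical networks. These works do not optimize over training objectives that use only the support set. We know of no earlier improvement of the $1/m$ term for arbitrary norms, and of no lower bound for it that covers all such objectives.

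For a single task, Aghbalou et al. [10] and Nachum et al. [11] proved lower bounds for cross-validation. These concern the $k$-fold family, whereas ours concerns every estimator. Linear learners over finite fields, whose risk changes abruptly at a threshold sample size, appear in [11]. The general obstacle, that groups of $m$ observations need not identify a quantity involving $m+1$, goes back to Robbins's binomial example [12].

Our tools are classical. The lower bound combines Shamir's secret sharing [13], Schur's recursion for bounded analytic functions [14] and Krivine's rounding [15]. The upper bound is a bias correction in the spirit of the jackknife [16]. Its forecaster is an instance of potential-based prediction and defensive forecasting [17, 18]; see [19] for the connection with martingale inequalities. Our contributions are the sharing scheme for prefixes, the training objective, and the matching rate.

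## 3 Preliminaries

Fix $K\ge2$ and $B>0$, and put
$$\alpha=(5K-2)/4 .$$
The positive constants $c,C,m_0$, and those in asymptotic notation, depend only on $K$ and $B$.

**Tasks.** A task $\mathcal D$ is a distribution on $\mathcal X\times[K]$ whose label is uniform. A support set is $S\sim\mathcal D^m$, so $m$ counts the samples of all classes together. A meta-sample $\mathbf S=(S_1,\dots,S_n)$ contains one support set from each of $n$ tasks drawn independently from a task distribution $\tau$.

**Prototypical networks.** An *embedding* is a measurable map $\phi$ from $\mathcal X$ into a separable normed space, with $\|\phi(x)\|\le B/2$. The prototype $\mathbf c_k$ is the mean embedding of the class-$k$ inputs of $S$, or $0$ if there are none. For a query $(x,y)$, let $d_k=\|\phi(x)-\mathbf c_k\|\in[0,B]$. The loss and the transfer error are
$$\Lambda_y(d)=d_y+\ln\sum_{k=1}^K e^{-d_k},\qquad 
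\mathcal R(\phi,\tau)=\mathbb E_{\mathcal D\sim\tau}\,\mathbb E_{S\sim\mathcal D^m}\,\mathbb E_{(x,y)\sim\mathcal D}\,\Lambda_y(d).$$
The loss lies in $[0,B+\ln K]$.

**Support-only strategies.** A support-only strategy is any function of $\mathbf S$, possibly randomized. A one-sided generalization bound can always be met by inflating the training error. We therefore measure the two-sided gap and the excess transfer error.

**Definition 1** (Minimax errors). *Let*
$$\mathrm{Gap}(n,m)=\sup_\phi\ \inf_{\hat{\mathcal R}}\ \sup_\tau\ \mathbb E\,|\hat{\mathcal R}(\mathbf S)-\mathcal R(\phi,\tau)|,$$
$$\mathrm{Exc}(n,m)=\sup_{|\Phi|=2}\ \inf_{\mathbf A}\ \sup_\tau\ \Big[\mathbb E\,\mathcal R(\mathbf A(\mathbf S),\tau)-\min_{\phi\in\Phi}\mathcal R(\phi,\tau)\Big].$$
*The outer suprema range over input spaces, norms and embeddings. The infima range over support-only strategies, with $\mathbf A$ taking values in $\Phi$.*

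## 4 Lower Bound for Support-Only Training

### 4.1 Hiding a Sign from All Short Prefixes

We will attach a sequence of signs to each class, arranged so that each additional sample of the class reveals one more sign. The class counts are random, so the secret must be protected against all divisions of the sample at once.

**Lemma 1** (Prefix sharing). *For every integer $w\ge1$ there are two laws $\mathbb P_+,\mathbb P_-$ of a sign array $(\xi_{k,a})_{k\in[K],\,0\le a\le w}$ with the following properties.*

1. *For all integers $a_1,\dots,a_K$, possibly negative or larger than $w$, with $\sum_k a_k<w$, the entries $\{\xi_{k,j}:j\le a_k\}$ have the same joint law under $\mathbb P_+$ and $\mathbb P_-$.*
2. *For all nonnegative integers with $\sum_k a_k=w$,*
$$\mathbb E_+\prod_k\xi_{k,a_k}-\mathbb E_-\prod_k\xi_{k,a_k}\ \ge\ 2\,(9\sqrt w)^{-(K-2)} .$$
3. *Negating any one row turns $\mathbb P_s$ into $\mathbb P_{-s}$.*

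For two classes, the second row is the first row reversed and multiplied by the secret. Each further class is obtained by splitting a row in two, at the cost of a factor $9\sqrt w$. The proof is in Appendix A.

### 4.2 Reading Signs through Prototypes

The signs must also be visible to the loss. The maximum norm allows a perturbation of order $1/m$ to be prescribed separately for each query and each set of support points.

**Lemma 2** (Encoding). *Let $\mathcal X$ be finite. Assign a number $\sigma(x,T)\in[-1,1]$ to each pair with $T\subset\mathcal X$, $2\le|T|\le m$ and $x\in\mathcal X\setminus T$. There is a map $\psi:\mathcal X\to\ell_\infty$ with $\|\psi(x)\|_\infty\le1$ such that every such pair satisfies*
$$\Big\|\psi(x)-\frac1{|T|}\sum_{x'\in T}\psi(x')\Big\|_\infty=2-\frac{|T|}{4m}+\frac{\sigma(x,T)}{8m}.$$

### 4.3 Main Result

**Theorem 1** (Lower bound for all support-only strategies). *For every $m\ge m_0$ there are task distributions $\tau_+,\tau_-$ on a finite input space, and embeddings $\phi_+,\phi_-$ into a subspace of $\ell_\infty$ of dimension $O(m^{6K+1})$, such that a support set has the same law under $\tau_+$ and $\tau_-$, while*
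$$\min_{s}\mathcal R(\phi_{-s},\tau_s)-\max_{s}\mathcal R(\phi_s,\tau_s)\ \ge\ c\,m^{-\alpha}.\tag{1}$$

Thus $\phi_+$ is the better embedding in one environment and $\phi_-$ in the other, and no number of training tasks tells the environments apart. Appendix B proves Lemma 2 and Theorem 1.

## 5 Forecast-Corrected Training Strategy

**Forecasting one distance.** Fix a query input $x$ and a sequence of inputs from one class. Let $d_a$ be the distance from $\phi(x)$ to the prototype of the first $a$ inputs. The $a$-th input moves the prototype by at most $B/a$. Hence
$$d_a\in[0,B],\qquad \delta_a:=\frac aB\,(d_a-d_{a-1})\in[-1,1].\tag{2}$$
We forecast $\delta_a$ by a number $\hat\delta_a\in[-1,1]$ computed from $\delta_1,\dots,\delta_{a-1}$, and set
$$\hat d_a=d_{a-1}+B\hat\delta_a/a,\qquad r_a=\delta_a-\hat\delta_a .$$
Individual forecasts need not be accurate. They are chosen so that the residuals $r_a$ have a small Fourier transform.

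Cut the positive integers into consecutive blocks of length $w=\lceil\sqrt m\rceil$. Let $Q_a(\omega)=\sum_j r_j\omega^j$, where $j$ ranges over the indices before $a$ in its block. Integrals and $L^p$ norms in $\omega$ refer to the uniform probability measure on the unit circle. Define
$$\Psi(Q)=\Big(1+\int|Q|^{2K}\Big)^{1/K},\qquad 
\hat\delta_a=\tanh\Big(\frac{d}{dt}\Psi(Q_a+t\omega^a)\Big|_{t=0}\Big).\tag{3}$$
The integral is the sum of the squared coefficients of $Q^K$, so the forecast is computed by polynomial multiplication.

**Forecast-corrected (FC) training.** Given a query $(x,y)$, apply this rule to each class $k$, obtaining $d_{k,a}$ and $\hat d_{k,a}$. For a count vector $\mathbf a$ and $I\subseteq[K]$, let $d^I(\mathbf a)$ have $k$-th entry $\hat d_{k,a_k}$ if $k\in I$, and $d_{k,a_k}$ otherwise. Put
$$W_k(\mathbf a)=\sum_{I\neq\emptyset,\ \min I=k}(-1)^{|I|-1}\Lambda_y\big(d^I(\mathbf a)\big).$$
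This quantity does not use the $a_k$-th input of class $k$.

Let $\mathcal E$ be the set of count vectors with sum $m$ and all entries at least $m/(2K)$. Hold out one point of $S$ as the query. Keep the other $m-1$ points in their original order, let $\mathbf b$ be their class counts, and compute
$$\sum_{k=1}^K\frac{m}{K(b_k+1)}\ \mathbf 1[\mathbf b+e_k\in\mathcal E]\ W_k(\mathbf b+e_k),\tag{4}$$
where $e_k$ is the $k$-th unit vector. The FC error $\hat L_{fc}(\phi,S)$ is the average of (4) over the held-out point. Meta-training minimizes $\hat{\mathcal R}_{fc}(\phi,\mathbf S)=\frac1n\sum_i\hat L_{fc}(\phi,S_i)$.

### 5.1 Generalization Bound with FC Training

**Theorem 2** (Bias of FC training). *Let $M=2^{K+1}(3B+\ln K)$. For every embedding $\phi$, every $\tau$ and every $m\ge1$, we have $|\hat L_{fc}|\le M$ and*
$$\big|\mathbb E\,\hat L_{fc}(\phi,S)-\mathcal R(\phi,\tau)\big|\le C\,m^{-\alpha}.$$

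The proof, in Appendix C, uses the distances only through (2). It therefore also covers squared norms, including the squared Euclidean distance, with $B$ replaced by $2B^2$.

Theorem 2 yields a bound in the form used in [1]. Let $\mathbf A$ be a symmetric deterministic meta-algorithm. Suppose that deleting one training task changes $\hat L_{fc}(\mathbf A(\mathbf S),S)$ by at most $\beta$, for all $\mathbf S$ and $S$. The uniform stability bound [4, Theorem 12], applied to the loss $\hat L_{fc}+M\in[0,2M]$, gives with probability at least $1-\delta$
$$\mathcal R(\mathbf A(\mathbf S),\tau)\le\hat{\mathcal R}_{fc}(\mathbf A(\mathbf S),\mathbf S)+2\beta+(4n\beta+2M)\sqrt{\frac{\ln(1/\delta)}{2n}}+C\,m^{-\alpha}.$$
The last term replaces the $O(1/m)$ of [1]. We do not bound $\beta$ for a particular optimizer, and the next result needs no such assumption.

**Theorem 3** (Minimax rate). *For all $n\ge1$ and $m\ge m_0$, both $\mathrm{Gap}(n,m)$ and $\mathrm{Exc}(n,m)$ are*
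$$\Theta\big(n^{-1/2}+m^{-(5K-2)/4}\big).$$
*Moreover, minimizing $\hat{\mathcal R}_{fc}$ over any finite class $\Phi$ of embeddings has expected excess transfer error $O\big(\sqrt{\ln(2|\Phi|)/n}+m^{-\alpha}\big)$.*

So the rate $n^{-1/2}$ of S/Q training is attainable without queries exactly when $n=O(m^{(5K-2)/2})$.

### 5.2 Comparison with LOO Training and Fixed Shots

The improvement requires both a new objective and random class counts.

**Proposition 1.** *Let $m\ge m_0$.*

1. *For some embedding and task, the expected LOO error exceeds the transfer error by at least $c/m$.*
2. *Suppose instead that $K$ divides $m$ and that all training and test support sets contain exactly $m/K$ points of each class. Then both minimax errors are at least $c/m$ for every $n$.*

Appendix D proves Theorem 3 and Proposition 1.

## 6 Conclusion

For bounded prototypical networks with uniform labels and i.i.d. sampling, a missing query costs $\Theta(m^{-(5K-2)/4})$ in the worst case over norms. No support-only strategy has a bound independent of $m$, but LOO is far from the best one.

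The result identifies an exponent for fixed $K$ and large $m$. We have not optimized the constants or run experiments, and we claim no gain on one-shot or five-shot benchmarks. The lower bound uses the maximum norm in a dimension that grows with $m$. It does not exclude a faster rate for a particular distance such as the squared Euclidean one.

## References

[1] J. Chen, X.-M. Wu, Y. Li, Q. Li, L.-M. Zhan, F. Chung. A closer look at the training strategy for modern meta-learning. NeurIPS, 2020.

[2] J. Snell, K. Swersky, R. Zemel. Prototypical networks for few-shot learning. NeurIPS, 2017.

[3] O. Vinyals, C. Blundell, T. Lillicrap, K. Kavukcuoglu, D. Wierstra. Matching networks for one shot learning. NeurIPS, 2016.

[4] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[5] A. Maurer. Algorithmic stability and meta-learning. JMLR, 2005.

[6] J. Guan, Y. Liu, Z. Lu. Fine-grained analysis of stability and generalization for modern meta learning algorithms. NeurIPS, 2022.

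[7] Y. Wang, R. Arora. On the stability and generalization of meta-learning. NeurIPS, 2024.

[8] J. Lucas, M. Ren, I. Kameni, T. Pitassi, R. Zemel. Theoretical bounds on estimation error for meta-learning. arXiv:2010.07140.

[9] T. Cao, M. Law, S. Fidler. A theoretical analysis of the number of shots in few-shot learning. arXiv:1909.11722.

[10] A. Aghbalou, F. Portier, A. Sabourin. On the bias of K-fold cross validation with stable learners. arXiv:2202.10211.

[11] I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554. See also arXiv:2605.25859.

[12] H. Robbins. An empirical Bayes approach to statistics. Third Berkeley Symposium, 1956.

[13] A. Shamir. How to share a secret. Communications of the ACM, 1979.

[14] I. Schur. Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind. J. Reine Angew. Math., 1917.

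[15] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. Advances in Mathematics, 1979.

[16] M. Quenouille. Notes on bias in estimation. Biometrika, 1956.

[17] N. Cesa-Bianchi, G. Lugosi. Potential-based algorithms in on-line prediction and game theory. Machine Learning, 2003.

[18] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[19] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.

## A Proof of Lemma 1

Rows are indexed by $0,\dots,w$. The prefix $J_{\le a}$ is empty for $a<0$ and is the whole row for $a\ge w$.

**Lemma 3** (Splitting). *There is a randomized map from a sign row $J$ to two sign rows $(F,G)$ with the following properties.*

*(a) For all integers $a,b$, the law of $(F_{\le a},G_{\le b})$ given $J$ depends only on $J_{\le a+b}$.*

*(b) If $a,b\ge0$ and $j=a+b\le w$, then $\mathbb E[F_aG_b\mid J]=\kappa_jJ_j+g_j(J_{\le j-1})$ for some function $g_j$ and some constant $\kappa_j\ge1/(9\sqrt w)$.*

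*(c) Given $J$, both $(-F,G)$ and $(F,-G)$ have the law that $(F,G)$ has given $-J$.*

*Proof.* Let $\gamma=(2w)^{-1/2}$ and $\theta_j=\gamma J_j$. Run Schur's recursion
$$f_{w+1}=0,\qquad f_j(\omega)=\frac{\theta_j+\omega f_{j+1}(\omega)}{1+\theta_j\,\omega f_{j+1}(\omega)}\quad(j=w,\dots,0).$$
The map $u\mapsto(\theta_j+u)/(1+\theta_ju)$ preserves the closed unit disc. So each $f_j$ is analytic near that disc and has modulus at most $1$ on it. Its Taylor coefficients are real, and negating $J$ negates $f_j$. Also,
$$f_j=\theta_j+(1-\gamma^2)\sum_{l\ge1}(-\theta_j)^{l-1}(\omega f_{j+1})^l .$$
By induction on $i$, for $j+i\le w$ the coefficient of $\omega^i$ in $f_j$ is $(1-\gamma^2)^i\theta_{j+i}$ plus a polynomial in $\theta_j,\dots,\theta_{j+i-1}$. Writing $f_0=\sum_jt_j\omega^j$, we obtain
$$t_j=\gamma(1-\gamma^2)^jJ_j+(\text{a function of }J_{\le j-1}),\qquad 0\le j\le w.\tag{5}$$

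Let $H=(t_{a+b})_{0\le a,b\le w}$. For real vectors $u,v$ with generating polynomials $U,V$,
$$|u^\top Hv|=\Big|\int f_0\,\overline{UV}\Big|\le\|u\|_2\|v\|_2 .$$
Thus $H$ has operator norm at most $1$. So does each entrywise power of $H$, being a submatrix of a Kronecker power. The symmetric matrix $\Gamma=(\sin(t_{a+b}/2))_{a,b}$ therefore has norm at most $\sinh(1/2)<1$.

Given $J$, draw a centered Gaussian vector $(X,Y)$ with covariance $\begin{pmatrix}I&\Gamma\\ \Gamma&I\end{pmatrix}$. Set $F_a=\operatorname{sgn}X_a$ and $G_b=\operatorname{sgn}Y_b$.

The covariance of $(X_{\le a},Y_{\le b})$ involves only $t_0,\dots,t_{a+b}$, and none of them if $a<0$ or $b<0$. With (5), this gives (a). The arcsine identity for Gaussian signs gives
$$\mathbb E[F_aG_b\mid J]=\frac2\pi\arcsin\Gamma_{ab}=\frac{t_{a+b}}\pi .$$
So (b) holds with $\kappa_j=\gamma(1-\gamma^2)^j/\pi\ge\gamma/(2\pi)\ge1/(9\sqrt w)$. Negating $J$ negates $\Gamma$, which gives (c). ∎

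*Proof of Lemma 1.* For $K=2$, let the first row be uniform, and under $\mathbb P_s$ put $\xi_{2,a}=s\,\xi_{1,w-a}$. If $a_1+a_2<w$, the two prefixes involve disjoint entries of the first row, so they are jointly uniform. If $a_1+a_2=w$, then $\xi_{1,a_1}\xi_{2,a_2}=s$. Negating either row negates $s$.

Given an array with $K$ rows, replace its last row $J$ by $(F,G)$ from Lemma 3, using fresh randomness.

By (a), the new prefixes with indices $(a_1,\dots,a_{K-1},a,b)$ can be generated from the old prefixes with indices $(a_1,\dots,a_{K-1},a+b)$ without knowing $s$. This proves property 1.

For property 2, put $j=a+b$ and $Z=\prod_{k<K}\xi_{k,a_k}$. By (b),
$$\mathbb E_s[ZF_aG_b]=\kappa_j\,\mathbb E_s[ZJ_j]+\mathbb E_s[Z\,g_j(J_{\le j-1})].$$
The last term involves old prefixes whose indices sum to $w-1$, so it does not depend on $s$. The difference between $s=+$ and $s=-$ is therefore multiplied by $\kappa_j$.

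Property 3 is inherited for the unchanged rows, and follows from (c) for the two new rows. ∎

## B Proof of Theorem 1

*Proof of Lemma 2.* Put
$$\rho(x,T)=1-\frac{|T|}{4m}+\frac{\sigma(x,T)}{8m}\in[5/8,1].$$
Use one coordinate for each pair:
$$\psi_{x,T}(x')=\mathbf 1[x'=x]-\rho(x,T)\sum_{x''\in T}\mathbf 1[x'=x''].\tag{6}$$
Each coordinate lies in $[-1,1]$. Fix a pair $(x_0,T_0)$ with $|T_0|=t$, and let $v=\psi(x_0)-\frac1t\sum_{x'\in T_0}\psi(x')$. The coordinate $(x_0,T_0)$ of $v$ equals $1+\rho(x_0,T_0)\ge13/8$, which is the claimed norm. We check that no coordinate is larger in absolute value.

Coordinates $(x,T)$ with $x\ne x_0$ lie in $[-1-1/t,1]$, so they have absolute value at most $3/2$.

The coordinate $(x_0,T)$ equals $1+\rho(x_0,T)j/t$, where $j=|T\cap T_0|$. If $T\supsetneq T_0$, then $\rho(x_0,T)\le\rho(x_0,T_0)$. If $j<t$, then $|T|\ge j$ gives
$$t\rho(x_0,T_0)-j\rho(x_0,T)\ge(t-j)\Big(1-\frac{t+j}{4m}\Big)-\frac{t+j}{8m}\ge\frac14 .\qquad∎$$

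**The tasks.** Choose integers $N,w$ with
$$KN+w=m+1,\qquad \sqrt m\le w<\sqrt m+K .$$
For large $m$ we have $N\ge1$. Choose a prime $q\in[m^{3K},2m^{3K}]$, and let $\mathcal X=[K]\times\mathbb F_q^*\times\mathbb F_q^{w+1}$.

To draw a task from $\tau_s$, first draw $\xi\sim\mathbb P_s$. For each $k$ and $0\le a\le w$, draw a polynomial $P_{k,a}$ over $\mathbb F_q$ of degree less than $N+a$. Its constant term is $\xi_{k,a}$, and all other coefficients are independent and uniform. A sample of the task has a uniform label $k$ and the input
$$\big(k,\ u,\ P_{k,0}(u),\dots,P_{k,w}(u)\big),\qquad u\text{ uniform in }\mathbb F_q^* .$$

**The support sets have the same law.** Condition on the labels and the points $u$ of the $m$ samples, which are independent of the task. Let $m_k$ be the class counts.

If $a>m_k-N$, then $P_{k,a}$ is evaluated at no more than $N+a-1$ distinct nonzero points. By interpolation, its values at these points are independent and uniform, whatever its constant term. Hence the conditional law of the support set depends on $\xi$ only through $\{\xi_{k,a}:a\le m_k-N\}$. Since $\sum_k(m_k-N)=w-1$, property 1 shows that the law does not depend on $s$.

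**The embeddings.** Suppose that all inputs in $T$ have first component $k$. Let $T'=T\cup\{x\}$ if $x$ also has first component $k$, and $T'=T$ otherwise. Put $a=|T'|-N$.

If $0\le a\le w$ and the points $u$ in $T'$ are distinct, interpolate the values with index $a$ in $T'$ by a polynomial of degree less than $|T'|$. If its constant term is $\pm1$, let $\sigma_+(x,T)$ be that sign. In all remaining cases, including sets $T$ of mixed classes, let $\sigma_+(x,T)=0$.

Obtain $\sigma_-$ by negating $\sigma_+$ on the sets $T$ of class $1$. Let $\phi_\pm$ be $B/2$ times the maps that Lemma 2 gives for $\sigma_\pm$.

**The transfer errors.** Draw a support set and a query $(x,y)$. Put
$$a_k=m_k+\mathbf 1[y=k]-N,\qquad\text{so that}\qquad\sum_ka_k=w .$$
Let $\mathcal G$ be the event that all $m+1$ points $u$ are distinct and all $m_k\ge2$. It depends only on the labels and the points $u$, and
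$$\mathbb P(\mathcal G^c)\le\frac{(m+1)^2}{q-1}+K(m+1)(1-1/K)^{m-1}=o(m^{-\alpha}).$$
On $\mathcal G$, the distances under $\phi_+$ are
$$d_k=\bar d_k+\varepsilon\,\xi_{k,a_k},\qquad \bar d_k=B\Big(1-\frac{m_k}{8m}\Big),\qquad\varepsilon=\frac B{16m},$$
where $\xi_{k,a}$ is read as $0$ for $a\notin[0,w]$. Under $\phi_-$ the same formula holds with the first row negated.

Let $L_s$ be the expectation of $\mathbf 1_{\mathcal G}\Lambda_y(d)$ under $(\phi_+,\tau_s)$. Property 3 gives
$$\mathcal R(\phi_{s'},\tau_s)=L_{ss'}+o(m^{-\alpha}).$$
To prove (1), it is enough to show that $L_--L_+\ge cm^{-\alpha}$.

Condition on labels and points $u$ for which $\mathcal G$ holds. If some $a_k$ is negative, the loss does not involve row $k$. By property 3, its expectation is then the same for both values of $s$.

Otherwise all $a_k$ lie in $[0,w]$. Expand the loss as a multilinear polynomial in the $K$ signs $\xi_{k,a_k}$. By property 3 again, every monomial that omits a row has the same expectation for both values of $s$. The coefficient of the full product is
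$$\lambda=2^{-K}\int_{\bar d+[-\varepsilon,\varepsilon]^K}\partial_1\cdots\partial_K\Lambda_y .$$
This box lies in $[0,B]^K$. Since $K\ge2$,
$$\partial_1\cdots\partial_K\Lambda_y(d)=-(K-1)!\prod_k\frac{e^{-d_k}}{\sum_je^{-d_j}},$$
so $\lambda\le-(\varepsilon e^{-B}/K)^K$. Property 2 now yields
$$L_--L_+\ \ge\ \mathbb P\big(\mathcal G,\ \min_ka_k\ge0\big)\ \Big(\frac{\varepsilon e^{-B}}K\Big)^K\cdot2\,(9\sqrt w)^{-(K-2)} .$$

We have $\min_ka_k\ge0$ whenever each class count among the $m+1$ labels is at least $(m+1)/K-\sqrt m/K$. By the multinomial central limit theorem, the probability of this tends to a positive constant. Therefore $L_--L_+\ge c\,m^{-K}m^{-(K-2)/4}=c\,m^{-\alpha}$ for large $m$.

**The dimension.** Let $\eta=m^{-3K}$. Normalized random sign vectors and Hoeffding's inequality give unit vectors $\chi(x)\in\mathbb R^p$ with $|\langle\chi(x),\chi(x')\rangle|\le\eta$ for all $x\ne x'$, where
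$$p=O(\eta^{-2}\ln|\mathcal X|)=O(m^{6K+1}).$$
Replace each indicator in (6) by the corresponding inner product, and divide by $1+(m+1)\eta$. The new map still has norm at most $1$ and differs from the old one by $O(m\eta)$. It is linear in $\chi(x')$, so its image spans at most $p$ dimensions.

The two embeddings thus lie in a common subspace of dimension at most $2p$. Since $\Lambda_y$ is $2$-Lipschitz in the maximum norm, the transfer errors change by $O(m\eta)=o(m^{-\alpha})$. So (1) is preserved with a smaller constant. ∎

## C Proof of Theorem 2

Here $w=\lceil\sqrt m\rceil$. The next two lemmas are deterministic and hold for every sequence satisfying (2).

**Lemma 4.** *For every interval $\mathcal I$ contained in one block,*
$$\Big\|\sum_{a\in\mathcal I}r_a\omega^a\Big\|_{L^K}\le6\sqrt{Kw}.$$

*Proof.* For real $t$, let $F(t)=1+\int|Q_a+t\omega^a|^{2K}$. Differentiation and Jensen's inequality give
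$$F''\le2K(2K-1)\int|Q_a+t\omega^a|^{2K-2}\le2K(2K-1)F^{1-1/K}.$$
Hence $(F^{1/K})''\le\frac1KF^{1/K-1}F''\le2(2K-1)$.

Let $g$ be the derivative in (3). Then $r_ag=(\delta_a-\tanh g)g\le|g|(1-\tanh|g|)\le1$. Since $|r_a|\le2$, Taylor's theorem gives
$$\Psi(Q_a+r_a\omega^a)\le\Psi(Q_a)+1+4(2K-1).$$
Each block starts with $\Psi=1$. So every initial sum $Q$ of the block satisfies
$$\|Q\|_{L^K}^2\le\|Q\|_{L^{2K}}^2\le\Psi(Q)\le8Kw .$$
A sum over an interval is the difference of two initial sums. ∎

Let $\mathrm{Po}(a)$ be the Poisson probability mass function with mean $m/K$. It is unimodal and at most $C/\sqrt m$.

**Lemma 5.** *For $\nu\in\mathbb R$, the polynomial*
$$U_\nu(\omega)=\sum_{m/(2K)\le a\le m}\mathrm{Po}(a)\,\big(e^{i\nu d_a}-e^{i\nu\hat d_a}\big)\,\omega^a$$
*satisfies $\|U_\nu\|_{L^K}\le C(1+|\nu|)^2m^{-5/4}$.*

*Proof.* Since $d_a-\hat d_a=Br_a/a$, we have $U_\nu=i\nu B\sum_av_ar_a\omega^a$, where
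$$v_a=\frac{\mathrm{Po}(a)\,h_a}{a},\qquad h_a=\int_0^1e^{i\nu(\hat d_a+t(d_a-\hat d_a))}\,dt .$$
The segment from $\hat d_a$ to $d_a$ lies within $2B/a$ of $d_a$. The next such segment lies within $B/a$ of $d_a$. Hence $|h_a|\le1$ and $|h_{a+1}-h_a|\le3B|\nu|/a$.

Let $\mathcal I$ be the part of one block that lies in the range of summation. For a sequence on $\mathcal I$, define
$$\|v\|_{BV}=\max_a|v_a|+\sum_a|v_{a+1}-v_a|.$$
This norm is submultiplicative. Unimodality, $a\ge m/(2K)$ and $w\le m$ give
$$\|\mathrm{Po}\|_{BV}\le3\max_{\mathcal I}\mathrm{Po},\qquad\|1/a\|_{BV}\le4K/m,\qquad\|h\|_{BV}\le1+6KB|\nu| .$$
By summation by parts and Lemma 4,
$$\Big\|\sum_{a\in\mathcal I}v_ar_a\omega^a\Big\|_{L^K}\le6\sqrt{Kw}\,\|v\|_{BV}\le C(1+|\nu|)\frac{\sqrt w}m\max_{\mathcal I}\mathrm{Po}.$$
On a full block, the maximum of $\mathrm{Po}$ is at most its average plus its variation. The maxima over all blocks therefore sum to at most $1/w+2\max_a\mathrm{Po}(a)\le C/\sqrt m$. Summing over the blocks and using $\sqrt w\le Cm^{1/4}$ proves the claim. ∎

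*Proof of Theorem 2.* Every $d^I(\mathbf a)$ lies in $[-B,2B]^K$, where $0\le\Lambda_y\le3B+\ln K$. The nonzero weights in (4) are at most $2$, and there are $2^K-1$ sets $I$ in total. Thus $|\hat L_{fc}|\le M$.

**Reweighting.** Fix a task. Independently draw a query and, for each class, an infinite i.i.d. sequence of inputs from that class. The ordered class lists of a sample of size $l$ are distributed as prefixes of these sequences. Their lengths are independent of the sequences and have the law
$$\mu_l(\mathbf a)=\frac{l!}{K^l\prod_ka_k!}.$$
For $\mathbf a\in\mathcal E$,
$$\mu_{m-1}(\mathbf a-e_k)\,\frac m{Ka_k}=\mu_m(\mathbf a).$$
It follows that
$$\mathbb E\hat L_{fc}=\mathbb E\sum_{\mathbf a\in\mathcal E}\mu_m(\mathbf a)\sum_kW_k(\mathbf a).$$
The expected test loss is $\mathbb E\sum_{\mathbf a}\mu_m(\mathbf a)\Lambda_y(d^\emptyset(\mathbf a))$. By Chernoff's bound, counts outside $\mathcal E$ contribute at most $(B+\ln K)Ke^{-m/(8K)}\le Cm^{-\alpha}$. It remains to bound
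$$\Delta=\sum_{\mathbf a\in\mathcal E}\mu_m(\mathbf a)\sum_{I\subseteq[K]}(-1)^{|I|}\Lambda_y\big(d^I(\mathbf a)\big).$$
We do so for every realization of the query and the sequences.

**Factorization.** Multiply $\Lambda_y$ by a fixed smooth, compactly supported function equal to $1$ on $[-B,2B]^K$. Fourier inversion gives a Schwartz function $\zeta_y$, depending only on $y,K,B$, with
$$\Lambda_y(d)=\int_{\mathbb R^K}\zeta_y(\nu)\,e^{i\langle\nu,d\rangle}\,d\nu\qquad\text{on }[-B,2B]^K .$$
For a single exponential, the alternating sum factors:
$$\sum_I(-1)^{|I|}e^{i\langle\nu,d^I(\mathbf a)\rangle}=\prod_k\big(e^{i\nu_kd_{k,a_k}}-e^{i\nu_k\hat d_{k,a_k}}\big).$$
The weights also factor: $\mu_m(\mathbf a)=A_m\prod_k\mathrm{Po}(a_k)$, where $A_m=m!\,e^mm^{-m}\le e\sqrt m$.

Let $U_{k,\nu_k}$ be the polynomial of Lemma 5 for class $k$. Extracting the coefficient of $\omega^m$ imposes $\sum_ka_k=m$, so
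$$\Delta=A_m\int_{\mathbb R^K}\zeta_y(\nu)\Big(\int\omega^{-m}\prod_kU_{k,\nu_k}(\omega)\Big)\,d\nu .$$
Hölder's inequality and Lemma 5 give
$$|\Delta|\le C\,m^{1/2-5K/4}\int_{\mathbb R^K}|\zeta_y(\nu)|\prod_k(1+|\nu_k|)^2\,d\nu\le C\,m^{-\alpha}.$$
Averaging over the realization and the task completes the proof. ∎

## D Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Theorem 2 and Hoeffding's maximal inequality give
$$\mathbb E\max_{\phi\in\Phi}\big|\hat{\mathcal R}_{fc}(\phi,\mathbf S)-\mathcal R(\phi,\tau)\big|\le M\sqrt{\frac{2\ln(2|\Phi|)}n}+Cm^{-\alpha}.$$
The expected excess error of the minimizer is at most twice this quantity. This proves all the upper bounds.

For the lower bounds, suppose that the left side of (1) is at least $\epsilon>0$ for some $\phi_\pm,\tau_\pm$, and that the two laws of $\mathbf S$ are within total variation distance $1/2$. Any test of $s$ then errs with probability at least $1/4$ under one of them.

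A choice between $\phi_+$ and $\phi_-$ is such a test, so $\mathrm{Exc}\ge\epsilon/4$. Rounding an estimate of $\mathcal R(\phi_+,\tau_s)$ to the nearer of its two possible values is another, so $\mathrm{Gap}\ge\epsilon/8$. Theorem 1 supplies $\epsilon=cm^{-\alpha}$ with identical laws.

To obtain $\epsilon=c/\sqrt n$, let $\mathcal X=[K]\times\{\pm1\}$, and let the task $\mathcal D_s$ have input $(y,s)$ for label $y$. Put
$$\phi_{s'}(k,s)=\frac B2\,e_k\,\mathbf 1[s=s']$$
in the maximum norm. On $\mathcal D_s$, the embedding $\phi_{-s}$ has loss $\ln K$. The embedding $\phi_s$ has loss $\ln(1+(K-1)e^{-B/2})$ if the query's class occurs in the support set, and $\ln K$ otherwise. That event has probability at least $1/K$, so the expected loss of $\phi_s$ is $\ln K-g$ with $g\ge c$.

Let $\tau_s$ give probability $1/2+h$ to $\mathcal D_s$ and $1/2-h$ to $\mathcal D_{-s}$, where $h=1/(8\sqrt n)$. The left side of (1) is $2gh$. The relative entropy between the two laws of $\mathbf S$ is at most $16nh^2=1/4$, so Pinsker's inequality bounds their total variation distance by $1/2$.

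The larger of the two lower bounds is at least half their sum. ∎

*Proof of Proposition 1.* In both parts, $q$ is a prime in $[m^{3K},2m^{3K}]$.

1\. Let the input be $(y,u)$, with $u$ uniform in $[q]$. Take $\psi$ from Lemma 2 with $\sigma=0$, and put
$$\phi(k,u)=\frac B2\Big(e_k,\ \frac12\psi(k,u)\Big)$$
in the maximum norm. The distance from a query to every wrong prototype is $B/2$. If the inputs are distinct and the query's class has $t\ge2$ support points, the distance to the correct prototype is $B/2-Bt/(16m)$. The loss is then
$$g(t)=\ln\big(1+(K-1)e^{-Bt/(16m)}\big).$$
For $0\le t<m$ we have $g(t)-g(t+1)\ge c/m$. Under LOO, $t\sim\mathrm{Bin}(m-1,1/K)$, while at test time $t\sim\mathrm{Bin}(m,1/K)$. The two expectations of $g(t)$ thus differ by at least $c/(Km)$. The excluded events have probability $o(1/m)$.

2\. Let $N=m/K\ge2$. Under $\tau_s$, give each class an independent uniform polynomial $P_k$ over $\mathbb F_q$ of degree at most $N$ with constant term $s$. Inputs are $(k,u,P_k(u))$, with $u$ uniform in $\mathbb F_q^*$. The law of $N$ samples per class does not depend on $s$.

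Let $\sigma(x,T)$ be the sign interpolated from $T\cup\{x\}$ when this set consists of $N+1$ inputs of one class with distinct points $u$ and the constant term is $\pm1$. Let $\sigma(x,T)=0$ otherwise. Let $\phi_{s'}$ be $B/2$ times the map of Lemma 2 for $s'\sigma$.

Outside an event of probability $o(1/m)$, all wrong prototypes are at distance $\bar d=B(1-1/(8K))$, and the correct one is at distance $\bar d+ss'B/(16m)$. Since $\partial_y\Lambda_y\ge e^{-B}/K$ on $[0,B]^K$, the left side of (1) is at least $c/m$. The testing argument in the proof of Theorem 3 gives both lower bounds. ∎
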